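# Sharp Sample Complexity of Class-Conditional Failure Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farid, Snyder, Ren and Majumdar certify a weighted sum of the false positive and false negative rates of a robot failure predictor, and leave open how such guarantees scale when failures are rare. We determine how far their bound can be improved. For a known failure probability $p$, we find the worst-case number of rollouts needed to come within $\epsilon$, in expectation, of a benchmark set by the best of $M$ predictors under a false-alarm budget. As $M\to\infty$, this number is asymptotic to $(\log M)/I$, where $I$ is an explicit weighted Jensen–Shannon divergence. The lower bound holds for every learner. When misses weigh at least as much as false alarms, it is attained by alarming whenever any of a random number of posterior draws alarms. For a zero budget and $p\to0$, the optimal count has order $\log M/(\epsilon p\log(1/p))$. Deploying a single posterior draw requires order $\log M/(p\epsilon^2)$, and the original certificate requires order $\log M/(p^2\epsilon^2)$. For classes of VC dimension $d$ and rollouts of length $T\to\infty$, the optimal count is asymptotic to $(d\log T)/I$.

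## I. Introduction

How many failures must we observe before we can learn to predict them? Farid et al. [1] train a failure predictor for a black-box robot policy and certify it using PAC-Bayes theory. Their predictor reads a sliding window of observations, and one alarm at any step stops the robot. Their class-conditional bound weighs missed failures against false alarms. If the policy fails with probability $p$, the regularizer of this bound has order $p^{-1}\sqrt{\mathrm{KL}/N}$ after $N$ rollouts. They identify policies that succeed 99.9% of the time as a limitation of statistical approaches, and leave this regime for future work.

The cost of rare failures could come from the analysis, from deploying one draw from a posterior, or from a lack of information in the data. To tell these apart, we need lower bounds for posteriors and for unrestricted learners, with algorithms that match both.

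**Statement of contributions.** Our bounds concern expected error, worst-case predictor classes, and known $p$. All lower bounds come from one explicit family of examples.

1. For classes of $M\to\infty$ predictors, we find the optimal number of rollouts, including its leading constant, for every class weighting and false-alarm budget (Theorem 1).
2. For a zero budget, as $M\to\infty$ and then $\epsilon\to0$, we find the exact cost of using only $K$ posterior draws on average. The dependence on accuracy is $1/\epsilon^2$ for $K=1$ and $1/\epsilon$ for every $K>1$ (Theorem 2).
3. Sliding windows break the symmetry between the two errors. Suppose misses weigh at least as much as false alarms and the benchmark never misses. Then every window predictor is held to $1/\epsilon^2$ on large classes and long horizons, while a monitor with memory attains $1/\epsilon$ (Theorem 3).
4. For VC classes we find the exact cost of the horizon as $T\to\infty$. For a zero budget and a stated parameter range, we also give bounds that match for every $T$ (Theorem 4).

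The learner behind Theorem 1 also has a high-probability PAC-Bayes certificate with no KL term under a square root (Theorem 5).

## II. Related Work

**Imbalanced and Neyman–Pearson Classification.** Aghbalou et al. [2] improve the rate $1/(p\sqrt N)$ for balanced empirical risk minimization to $1/\sqrt{pN}$, up to logarithms, and obtain $1/(pN)$ under a Bernstein condition. Kalan and Kpotufe [3] characterize Neyman–Pearson rates up to logarithms for learners that return a member of the class. Lower bounds for cost-sensitive classification appear in [4], and [5] shows that only the minority sample size matters in a nonparametric model. Our zero-budget benchmark is that of reliable agnostic learning [6]. In contrast to these works, we determine leading constants over all learners, with no noise condition. The answer can be smaller than the fast rate of [2] by an unbounded factor.

**Online Learning.** Two earlier ideas are closest to our upper bound. Helmbold et al. [7] trade the two kinds of mistakes at a logarithmic exchange rate when some hypothesis is perfect. Bhaskara et al. [8] show that taking the better of two sampled experts gives regret $O(\log M)$, so the possibility of a fast rate from several draws is due to them. We identify a distribution for the number of draws that is exactly optimal. The analysis uses Vovk's exponential potential [9] and online-to-batch conversion [10]. For VC classes it uses the leave-one-out argument of [11].

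**Multiple Instances and Coding.** Taking the maximum of a predictor over a rollout is a form of multiple-instance learning. Sabato and Tishby [12] show that this can raise the VC dimension from $d$ to order $d\log T$, and no further. Our example uses linear pairwise-independent hashing [13] and resembles learning with errors [14]. We analyze it with Bessel's inequality, as in statistical-query lower bounds [15], and with a change of measure from channel-coding converses [16].

## III. Problem Formulation

### A. Notation

Logarithms are natural, and $\mathrm{kl}(r\|a)$ is the KL divergence between Bernoulli distributions with means $r$ and $a$. For real $\gamma$ and $v\in[0,1]$, let
$$\psi_\gamma(v)=\log(1-v+ve^\gamma).$$
This function is concave in $v$ and satisfies $\psi_\gamma(v)\le(e^\gamma-1)v$.

### B. Problem Setting

**Environments and Rollouts.** Running a fixed policy in a random environment gives a rollout $(x,y)$. The label $y$ is 1 for a failure, which has probability $p\in(0,1)$. The sequence $x$ consists of the at most $T$ observation windows seen before the failure or the end of the run. Windows have length $H$, and observations lie in a countable set $\mathcal O$. The law of $x$ given $y$ is an unknown distribution $P_y$. The learner receives $N$ independent rollouts $(x^n,y^n)$.

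**Failure Predictors.** As in [1], a *window predictor* is a map $f:\mathcal O^H\to\{0,1\}$, and its verdict on a rollout is $f(x)=\max_j f(x_j)$. An OR of window predictors is again a window predictor. A *monitor* is any randomized rule that decides whether to alarm from the windows seen so far, with unlimited memory. We write $g(x)$ for its probability of alarming on $x$.

For $\lambda\in(0,1)$, the class-conditional error of [1] is
$$L(g)=\lambda\,\mathrm{FPR}(g)+(1-\lambda)\,\mathrm{FNR}(g),$$
where $\mathrm{FPR}(g)=\mathbb E_{P_0}g$ and $\mathrm{FNR}(g)=\mathbb E_{P_1}(1-g)$. Taking $\lambda=1-p$ gives the ordinary misclassification error. Define
$$c_0=\frac{\lambda}{1-p},\qquad c_1=\frac{1-\lambda}{p},\qquad \rho=\frac{c_0}{c_1},\qquad \Lambda=\log\Big(1+\frac1\rho\Big).$$
With $C_\lambda=c_0+c_1$, the regularizer in [1, Theorem 3] is at least $C_\lambda\sqrt{\mathrm{KL}/(2N)}$.

**Goal.** Given a class $\mathcal F$ of window predictors and a false-alarm budget $\alpha\ge0$, the benchmark is
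$$L^*_\alpha=\lambda\alpha+(1-\lambda)\inf\{\mathrm{FNR}(f): f\in\mathcal F,\ \mathrm{FPR}(f)\le\alpha\},$$
with $\inf\emptyset=\infty$. The learner knows $\mathcal F,p,\lambda,\alpha$ and $\epsilon>0$. It must return a monitor $\hat g$ with
$$\mathbb E\,L(\hat g)\le L^*_\alpha+\epsilon\quad\text{for all }P_0,P_1.$$
Let $N_M$ be the least sample size that suffices for every class of at most $M$ predictors and every horizon. Let $N_{d,T}$ be the least that suffices at horizon $T$ for every class of VC dimension at most $d$ on windows. Even when $\alpha=0$, the benchmark may miss any fraction of the failures.

## IV. Failure Prediction with Optimal Error Bounds

We first state the optimal bound and the example behind it. We then treat restricted predictors and long horizons, and finish with the learner.

### A. Bound on the Number of Rollouts

Set
$$m=\min\{\lambda,1-\lambda\},\qquad s=\lambda\alpha/m,\qquad t=s+\epsilon/m.$$
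If $t\ge1$, a constant monitor has error $m\le\lambda\alpha+\epsilon$, and no data are needed. For $t<1$, define
$$I=I(s,t)=\frac m{c_0}\,\mathrm{kl}(s\|a^*)+\frac m{c_1}\,\mathrm{kl}(t\|a^*),\qquad a^*=\frac{s+\rho t}{1+\rho}.\tag{1}$$

**Theorem 1 (Optimal Number of Rollouts).** *Fix $p,\lambda,\alpha,\epsilon$ with $t<1$. Then*
$$N_M\le1+\frac{\log M}{I}\quad\text{for all }M,\qquad\text{and}\qquad\lim_{M\to\infty}\frac{N_M}{\log M}=\frac1I.$$
*If $\lambda\le1/2$, the upper bound is attained by a random OR of members of $\mathcal F$.*

*Proof.* Appendix A proves the upper bound for the learner of Sec. IV-E. Appendix B proves the lower bound for the example of Sec. IV-B. ∎

Expanding (1) gives three regimes, with the other parameters fixed in each:
$$\frac1I\sim\begin{cases}
2\lambda\alpha(1-\alpha)\,C_\lambda/\epsilon^2 & \text{if }\lambda\le\frac12,\ 0<\alpha<1,\ \epsilon\to0,\\[2pt]
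c_1/(\epsilon\Lambda) & \text{if }\alpha=0,\ \epsilon\to0,\\[2pt]
(1-\lambda)\big/\big(\epsilon\,p\log\frac1p\big) & \text{if }\epsilon<m,\ \alpha=O(p),\ p\to0.
\end{cases}\tag{2}$$
The first line uses $\mathrm{kl}(r\|a)\sim(r-a)^2/(2\alpha(1-\alpha))$ as $r,a\to\alpha$. The second uses $a^*=te^{-\Lambda}$. In the third, $a^*=\Theta(p)$, so $\mathrm{kl}(s\|a^*)=O(p)$ and $\mathrm{kl}(t\|a^*)=t\log(1/p)+O(1)$. For comparison, the regularizer of [1] needs at least $C_\lambda^2/(2\epsilon^2)$ rollouts per unit of KL to fall below $\epsilon$.

**Remark.** In the third regime, the expected number of failures in the training set is about $(1-\lambda)\log M/(\epsilon\log(1/p))$. Successes can therefore replace failures, but only at an exponential exchange rate. Squaring the number of successes per failure halves the number of failures needed.

**Remark.** Theorem 1 also limits certificates. Suppose that, for each $f$ within the budget, a method guarantees $L(\hat g)\le\hat L(f)+r$ with probability $1-\delta$, where $r\ge0$ and $\hat L(f)\ge0$ is an unbiased estimate of $L(f)$. Then $\mathbb EL(\hat g)\le L^*_\alpha+r+\delta$. Achieving $r+\delta\le\epsilon$ for all classes of size $M$ thus requires $N\ge N_M$.

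### B. An Example That Hides the Predictor

Take a prime $q$, integers $d\ge1$ and $1\le T<q$, and put $a=T/q$. Observations are pairs $(u,b)\in\mathbb F_q^d\times\mathbb F_q$ or one of two symbols $\top,\bot$. For each $w\in\mathbb F_q^d$, the class contains a predictor that reads only the latest observation:
$$f_w(u,b)=\mathbb 1[\langle w,u\rangle=b],\qquad f_w(\top)=1,\qquad f_w(\bot)=0.$$

This class has VC dimension at most $d$. Indeed, if the points $(u_i,b_i)$ are shattered, some $f_w$ fires on all of them and some $f_{w_i}$ fires on all but the $i$th. Then $\langle w_i-w,u_j\rangle\ne0$ exactly when $i=j$, so the $u_j$ are linearly independent.

A *sweep* is a sequence $(u,b+1),\dots,(u,b+T)$. Let $U$ be its law when $(u,b)$ is uniform. The predictor $f_w$ fires on the sweep exactly when $\langle w,u\rangle-b\in\{1,\dots,T\}$. For $w\ne w'$, the pair $(\langle w,u\rangle-b,\ \langle w',u\rangle-b)$ is uniform on $\mathbb F_q^2$. Hence, under $U$, the verdicts $f_w(x)$ are pairwise independent with mean $a$.

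Let $U_{w,r}$ have density $1+\frac{r-a}{a(1-a)}(f_w-a)$ with respect to $U$, so that $f_w$ fires with probability $r$. For a hidden $w$ and parameters $s,t,h_0,h_1\in[0,1]$, set
$$P_0=h_0U_{w,s}+(1-h_0)\delta_\bot,\qquad P_1=h_1U_{w,t}+(1-h_1)\delta_\top.\tag{3}$$
Here $\delta_\bot$ and $\delta_\top$ are point masses on constant sequences. A failure occurs just after the last observation.

Define the *advantage* of a monitor by
$$A_w(g)=\mathbb E_U[g\mid f_w=1]-\mathbb E_U[g\mid f_w=0]=\frac{\mathbb E_U[g\,(f_w-a)]}{a(1-a)}.$$
Then $A_w(g)\le1=A_w(f_w)$, and
$$\mathbb E_{U_{w,r}}g=\mathbb E_Ug+(r-a)A_w(g).\tag{4}$$

The *balanced* example has $h_0=m/\lambda$, $h_1=m/(1-\lambda)$ and $t>s=\lambda\alpha/m$. In it, $\mathrm{FPR}(f_w)=\alpha$. By (4), $L(g)\ge m-m(t-s)A_w(g)$, with equality for $f_w$. Therefore
$$L(g)-L^*_\alpha\ge m(t-s)\big(1-A_w(g)\big).\tag{5}$$

Thus $f_w$ is optimal among all monitors. Appendix B shows that a learner gains almost no advantage until its data nearly identify $w$.

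### C. Bounds for Posteriors and Window Predictors

Let $N_M^K$ be defined like $N_M$, except that the learner must return a random OR of members of $\mathcal F$ whose expected number of members is at most $K$. The case $K=1$ includes every posterior on $\mathcal F$, however it is trained, and so includes the method of [1].

**Theorem 2 (Cost of Few Draws).** *Let $\alpha=0$ and fix $p,\lambda$ and a real $K\ge1$. For $K>1$, let $\eta_K>0$ solve $(e^{\eta}-1)/\eta=K$. As $\epsilon\to0$, both $\liminf_{M}N_M^K/\log M$ and $\limsup_{M}N_M^K/\log M$ are asymptotic to*
$$\frac{(1-\lambda)^2}{2p\,\epsilon^2}\quad\text{if }K=1,\qquad\qquad\frac{1-\lambda}{p\,\epsilon\,\min\{\eta_K,\Lambda\}}\quad\text{if }K>1.$$

*Proof.* See Appendix C. An OR of $K$ members covers at most a fraction $Ka$ of the sweeps, and it can do no better on failures until it locates $w$. ∎

For ordinary classification, exchanging the labels would give the same speed-up against a benchmark with no misses. For window predictors it does not, because an AND of verdicts reached at different times requires memory.

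**Theorem 3 (Cost of Having No Memory).** *Fix $H$, $p$, $\lambda\le1/2$ and $\epsilon<\lambda/2$. Replace the benchmark by $\lambda\inf\{\mathrm{FPR}(f): f\in\mathcal F,\ \mathrm{FNR}(f)=0\}$. For classes of size $M$, a monitor with memory needs at most*
$$1+\frac{c_0\log M}{\epsilon\log(1+\rho/2)}$$
*rollouts. As $M\to\infty$, there are classes with horizon $O(HM)$ on which every learner that returns a random window predictor, inside or outside $\mathcal F$, needs at least*
$$\frac{(1-o(1))\log M}{(1-p)\,\mathrm{kl}\big(\frac12-\frac\epsilon\lambda\,\big\|\,\frac12\big)}=\Omega\Big(\frac{\log M}{\epsilon^2}\Big).$$

*Proof.* See Appendix C. ∎

### D. Bound for Long Horizons

**Theorem 4 (Cost of the Horizon).**

*(a) Fix $d\ge1$ and the parameters of Theorem 1. Then $N_{d,T}/(d\log T)\to1/I$ as $T\to\infty$.*

*(b) Let $\alpha=0$, $\lambda\le\frac12$, $p\le\frac12$, $\epsilon\le\frac\lambda4$, $d\ge6$ and $T\ge1$. Put*
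$$\mathcal N=\frac{(1-\lambda)\,d}{p\,\epsilon}\cdot\frac{\log\big(T/(p\epsilon)\big)}{\Lambda}.$$
*Then $\mathcal N/2700\le N_{d,T}\le12\,\mathcal N$. Moreover, $N_{d,T}/\mathcal N\to1$ as $d\to\infty$ and $p\to0$, uniformly in the other parameters. The upper bounds in (b) are attained by random window predictors.*

*Proof.* See Appendix D. The main point for the upper bounds is that a leave-one-out vote can be computed while the test rollout is still running. ∎

**Remark.** For fixed $\lambda$ and $\epsilon$, part (b) says that the required number of failures has order
$$d\,\Big(1+\frac{\log T}{\log(1/p)}\Big).$$
The multiple-instance factor $\log T$ therefore costs only a constant whenever $T$ is polynomial in $1/p$.

### E. Algorithmic Implementation

Fix a prior $Q_0$ on $\mathcal F$ and rates $\eta,\theta>0$. Let $\gamma_n=\eta$ if rollout $n$ is a failure, and $\gamma_n=-\theta$ otherwise. Define posteriors and their votes by
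$$dQ_n(f)\propto\exp\Big(\sum_{i\le n}\gamma_if(x^i)\Big)\,dQ_0(f),\qquad v_n(x)=\mathbb E_{f\sim Q_n}f(x).$$
The *OR-ensemble* $\bar g$ acts as follows in a new environment.

1. Draw $n$ uniformly from $\{0,\dots,N-1\}$.
2. Draw $J$ from the log-series distribution $\Pr(J=j)=(1-e^{-\eta})^j/(j\eta)$, $j\ge1$.
3. Draw $J$ independent predictors from $Q_n$, and alarm as soon as any of them does.

Summing the series gives
$$1-\mathbb E(1-v)^J=\frac{\psi_\eta(v)}{\eta},\qquad\mathbb EJ=\frac{e^\eta-1}{\eta}.\tag{6}$$
So $\bar g(x)=\frac1N\sum_{n<N}\psi_\eta(v_n(x))/\eta$.

For a distribution $Q$ on $\mathcal F$, let $\mathrm{FN}(Q)$ and $\mathrm{FP}(Q)$ be its average *numbers* of misses and false alarms on the training set.

**Theorem 5 (PAC-Bayes Certificate).** *Take $\theta=\log2$ and $\eta=\log(1+\frac1{2\rho})$, and let $V=\lambda c_0+(1-\lambda)c_1$. For any $\delta\in(0,1)$ and any prior $Q_0$, with probability at least $1-\delta$, for all $Q$,*
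$$L(\bar g)\le\frac{c_1}{N}\left[\mathrm{FN}(Q)+\frac{\mathrm{KL}(Q\|Q_0)+\mathrm{FP}(Q)\log2}{\eta}\right]+\sqrt{\frac{2V\log(1/\delta)}N}.$$
*This remains true if $1-p$ and $p$ in the definitions of $c_0$ and $c_1$ are replaced by positive lower bounds fixed in advance.*

*Proof.* See Appendix A. ∎

This tuning is intended for posteriors whose false alarms are not much more numerous than the failures. Theorem 1 uses a tuning adapted to $\alpha$.

## V. Numerical Results

Table I evaluates the bounds for a policy with a 99.9% success rate. The entries are values of the formulas in Sec. IV and Appendix C, not measurements.

**Table I.** Rollouts per unit of $\log M$ as $M\to\infty$, for $p=10^{-3}$, $\lambda=0.3$, $\alpha=0$, $\epsilon=0.05$.

| Method | Rollouts | Status |
|---|---|---|
| Regularizer of [1] below $\epsilon$, with $\mathrm{KL}=\log M$ | $9.8\times10^7$ | necessary |
| Any single posterior draw | $9.7\times10^4$ | necessary |
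| OR-ensemble of mean size 2 | $1.2\times10^4$ | sufficient |
| Optimal learner | $\approx1.8\times10^3$ | necessary and sufficient |

In this setting, better analysis of a single posterior draw can save a factor of at most about 1000. Combining draws saves a further factor of more than 50, and no learner improves on that in the worst case.

## VI. Conclusion

We have found the worst-case number of rollouts needed for class-conditional failure prediction, with its leading constant for large classes and for long horizons. When misses weigh at least as much as false alarms, an OR of posterior draws attains the limit for finite classes.

**Future work.** We do not address the computational cost of sampling from the posteriors $Q_n$. The optimal monitors for $\lambda>1/2$ and for Theorem 4(a) use memory, and we have not determined the best constants for window predictors in those cases. The optimal dependence on a confidence level $\delta$ also remains open.

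## Appendix A: Upper Bound Proofs

Let $\ell(g,y)=c_0(1-y)g+c_1y(1-g)$. For a fixed monitor, $\mathbb E\,\ell(g(x),y)=L(g)$.

**Lemma 1.** *Take any sequence of $N$ rollouts and write $v^n=v_{n-1}(x^n)$. Suppose that constants $\mu_0,\mu_1$ and numbers $g^n\in[0,1]$ satisfy*
$$\psi_\eta(v^n)\le\eta g^n+\mu_1,\qquad\psi_{-\theta}(v^n)\le-\rho\eta g^n+\mu_0.\tag{7}$$
*Then, for every $Q$,*
$$\sum_n\ell(g^n,y^n)\le c_1\mathrm{FN}(Q)+\frac{c_1}\eta\Big[\mathrm{KL}(Q\|Q_0)+\theta\,\mathrm{FP}(Q)+\sum_n\mu_{y^n}\Big].$$

*Proof.* Let $W_n=\mathbb E_{Q_0}\exp(\sum_{i\le n}\gamma_if(x^i))$, so $W_0=1$. By (7),
$$\log\frac{W_n}{W_{n-1}}=\psi_{\gamma_n}(v^n)\le\eta y^n-\frac\eta{c_1}\ell(g^n,y^n)+\mu_{y^n}.$$
Changing measure to $Q$ and applying Jensen's inequality gives
$$\log W_N\ge\eta\Big(\sum_ny^n-\mathrm{FN}(Q)\Big)-\theta\,\mathrm{FP}(Q)-\mathrm{KL}(Q\|Q_0).$$
Sum the first inequality over $n$ and compare it with the second. ∎

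Suppose $g^n=\phi(v^n)$ for a nondecreasing *link* $\phi:[0,1]\to[0,1]$, and let $\bar g=\frac1N\sum_{n<N}\phi(v_n)$. This is the alarm probability of a monitor. Indeed, $v_n$ can only increase as the rollout proceeds, so we may draw $n$ and a uniform threshold in $[0,1]$, and alarm once $\phi(v_n)$ exceeds the threshold.

The vote function $v_{n-1}$ is independent of rollout $n$. Hence, for any fixed $f$ with $\mathrm{FPR}(f)\le\alpha$ and $-\log Q_0(f)\le\kappa$, taking expectations in Lemma 1 gives
$$\mathbb EL(\bar g)\le(1-\lambda)\mathrm{FNR}(f)+\frac{c_1}\eta\Big[\frac\kappa N+(1-p)(\theta\alpha+\mu_0)+p\mu_1\Big].\tag{8}$$

**Proof of the upper bound in Theorem 1.** Let
$$\mu=\max_{v\in[0,1]}\big[\psi_{-\theta}(v)+\rho\psi_\eta(v)\big]\ge0.$$
We choose the link according to $\lambda$.

- If $\lambda\le1/2$, take $\phi=\psi_\eta/\eta$, which is the OR-ensemble by (6). Then (7) holds with $(\mu_0,\mu_1)=(\mu,0)$.
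- If $\lambda>1/2$, take $\phi=\max\{\psi_\eta-\mu/\rho,\,0\}/\eta$. Since $\psi_{-\theta}\le0$, (7) holds with $(\mu_0,\mu_1)=(0,\mu/\rho)$.

In both cases the bracket in (8) equals $\kappa/N+(m/c_0)(\theta s+\mu)$.

Assume first that $s>0$. Write $a=a^*$, so $s<a<t$, and choose
$$e^\eta=\frac{t(1-a)}{a(1-t)},\qquad e^{-\theta}=\frac{s(1-a)}{a(1-s)}.$$
Whenever $e^\gamma=\frac{r(1-a)}{a(1-r)}$, direct calculation gives
$$\psi_\gamma(a)=\gamma r-\mathrm{kl}(r\|a),\qquad\psi'_\gamma(a)=\frac{r-a}{a(1-a)}.$$
Since $(s-a)+\rho(t-a)=0$, the concave function defining $\mu$ is maximized at $a$. Thus
$$\theta s+\mu=\rho\eta t-\mathrm{kl}(s\|a)-\rho\,\mathrm{kl}(t\|a).$$
Substituting into (8) and using $mt=\lambda\alpha+\epsilon$,
$$\mathbb EL(\bar g)\le(1-\lambda)\mathrm{FNR}(f)+\lambda\alpha+\epsilon+\frac{c_1}\eta\Big(\frac\kappa N-I\Big).$$
So any $N>\kappa/I$ suffices.

If $s=0$ and $N>\kappa/I$, continuity gives $s'\in(0,t)$ with $N>\kappa/I(s',t)$. Tune for $(s',t)$ and use $\theta s\le\theta s'$ to reach the same conclusion. Finally, the uniform prior gives $\kappa=\log M$. ∎

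**Proof of Theorem 5.** Here $\psi_{-\theta}(v)+\rho\psi_\eta(v)\le-v/2+v/2=0$, so the OR-ensemble satisfies (7) with $\mu_0=\mu_1=0$.

Write $c_0=\lambda/\underline p_0$ and $c_1=(1-\lambda)/\underline p_1$, where $\underline p_0\le1-p$ and $\underline p_1\le p$. For $u\ge0$ we have $1-e^{-u}\ge\max\{0,u-u^2/2\}$. Hence, for any fixed monitor $g$ and any $\beta>0$,
$$\mathbb E\big[1-e^{-\beta\ell(g(x),y)}\big]\ge\underline p_0\,\mathbb E_{P_0}\big[1-e^{-\beta c_0g}\big]+\underline p_1\,\mathbb E_{P_1}\big[1-e^{-\beta c_1(1-g)}\big]\ge\beta L(g)-\frac{\beta^2V}2.$$
Applying this conditionally to each rollout in turn gives
$$\mathbb E\exp\Big(\beta NL(\bar g)-\beta\sum_n\ell(g^n,y^n)-\frac{N\beta^2V}2\Big)\le1.$$
Take $\beta=\sqrt{2\log(1/\delta)/(NV)}$. By Markov's inequality, with probability at least $1-\delta$,
$$L(\bar g)\le\frac1N\sum_n\ell(g^n,y^n)+\sqrt{\frac{2V\log(1/\delta)}N}.$$
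Lemma 1 bounds the sum for all $Q$ at once. ∎

## Appendix B: Lower Bound Proof

Consider the example (3) with $w$ uniform. The *reference law* replaces both $U_{w,s}$ and $U_{w,t}$ by $U$, so it does not depend on $w$. Let $Z$ be the log-likelihood ratio of the training set under $w$ against the reference law.

**Lemma 2.** *For every learner, every $\xi>0$ and every real $z$,*
$$\mathbb E\,A_w(\hat g)\le\xi+\Pr(Z>z)+\frac{e^z}{4a(1-a)\,\xi^2q^d}.$$

*Proof.* The functions $(f_w-a)/\sqrt{a(1-a)}$ are orthonormal in $L^2(U)$ and orthogonal to constants. By Bessel's inequality, every $g$ with values in $[0,1]$ satisfies
$$a(1-a)\sum_wA_w(g)^2\le\mathrm{Var}_U(g)\le\tfrac14.$$
So at most $1/(4a(1-a)\xi^2)$ values of $w$ have $A_w(g)>\xi$.

Under the reference law, $\hat g$ is independent of $w$. The event $A_w(\hat g)>\xi$ therefore has reference probability at most $1/(4a(1-a)\xi^2q^d)$. Its intersection with $\{Z\le z\}$ has true probability at most $e^z$ times this. The claim follows since $A_w\le1$. ∎

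**Lemma 3.** *Fix $p,s,t,h_0,h_1$ and $a_\infty\in(0,1)$. Suppose*
$$\iota=(1-p)h_0\,\mathrm{kl}(s\|a_\infty)+p\,h_1\,\mathrm{kl}(t\|a_\infty)>0,$$
*and fix $0<c<1/\iota$. Along any sequence of examples with $q^d\to\infty$ and $T/q\to a_\infty$, learners that use $N\le c\,d\log q$ rollouts have $\limsup\mathbb EA_w(\hat g)\le0$.*

*Proof.* Given $w$, $Z$ is a sum of $N$ i.i.d. terms whose law does not depend on $w$. Their mean tends to $\iota$, and they are almost surely bounded, uniformly along the sequence. Take $z=c'd\log q$ with $c\iota<c'<1$. Then $\Pr(Z>z)\to0$ by Chebyshev's inequality, and $e^z/q^d\to0$. Apply Lemma 2 and let $\xi\to0$. ∎

For classes of size $M$ we always take $d=1$, $q$ the largest prime at most $M$, and $T=\lfloor a_\infty q\rfloor$. By Bertrand's postulate, $\log q\sim\log M$.

**Proof of the lower bound in Theorem 1.** Fix $c<1/I(s,t)$. Choose $t'\in(t,1)$ with $c<1/I(s,t')$. Use the balanced example with parameters $(s,t')$ and $a_\infty=(s+\rho t')/(1+\rho)$. Since $(1-p)h_0=m/c_0$ and $ph_1=m/c_1$, we have $\iota=I(s,t')$.

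By Lemma 3 and (5), a learner with at most $c\log q$ rollouts has expected excess error at least $m(t'-s)-o(1)$, on average over $w$. Since $m(t'-s)>\epsilon$, for large $M$ it fails the goal for some $w$. Hence $\liminf N_M/\log M\ge c$. ∎

## Appendix C: Posteriors and Window Predictors

**Proof of Theorem 2.** Write $\epsilon'=\epsilon/(1-\lambda)$.

*Lower bounds.* Use (3) with $h_0=0$, $h_1=1$ and a free parameter $t$. No member of the class raises a false alarm, so $L_0^*\le(1-\lambda)(1-t)$. An allowed output has $\mathbb E_Ug\le Ka$. By (4),
$$L(g)-L^*_0\ge(1-\lambda)\big[t-Ka-(t-a)A_w(g)\big].$$
Apply Lemma 3 with $Ka_\infty+\epsilon'<t<1$, and then let $t$ decrease to $Ka_\infty+\epsilon'$. This gives
$$\liminf_{M\to\infty}\frac{N_M^K}{\log M}\ge\frac1{p\,\mathrm{kl}(Ka_\infty+\epsilon'\,\|\,a_\infty)}\quad\text{whenever }Ka_\infty+\epsilon'<1.$$

For $K=1$, take $a_\infty=1/2$. The divergence is then asymptotic to $2\epsilon'^2$.

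For $K>1$, let $u=e^{\eta_K}>K$ and $a_\infty=\epsilon'/(u-K)$. Since $u-1=K\eta_K$, as $\epsilon\to0$ the divergence is
$$\mathrm{kl}(ua_\infty\|a_\infty)\sim a_\infty(u\log u-u+1)=\eta_K\epsilon'.$$
The bound with $\Lambda$ in place of $\eta_K$ follows from $N_M^K\ge N_M$, Theorem 1 and (2).

*Upper bounds.* For $K>1$, take any positive $\eta<\min\{\eta_K,\Lambda\}$, and define $\theta$ by $1-e^{-\theta}=\rho(e^\eta-1)<1$. The OR-ensemble has mean size at most $K$ by (6), and it satisfies (7) with $\mu_0=\mu_1=0$. By (8), its excess error is at most $c_1\log M/(\eta N)$. Let $\eta$ increase to $\min\{\eta_K,\Lambda\}$.

For $K=1$, take $\phi(v)=v$, so that $\bar g$ is one draw from the posterior $\frac1N\sum_{n<N}Q_n$. Let $\eta=4\epsilon'$ and $1-e^{-\theta}=\rho\eta$, which is possible for small $\epsilon$. Hoeffding's lemma gives $\psi_\eta(v)\le\eta v+\eta^2/8$, so (7) holds with $\mu_0=0$ and $\mu_1=\eta^2/8$. By (8), the excess error is at most
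$$\frac{c_1\log M}{4\epsilon'N}+\frac\epsilon2.$$
This is at most $\epsilon$ once $N\ge\log M/(2p\epsilon'^2)$. ∎

**Proof of Theorem 3.** *Upper bound.* Lemma 1 uses only that the verdicts are binary. Apply it and (8) to the verdicts $1-f(x)$, the labels $1-y$ and the weight $1-\lambda$, with the tuning of Theorem 5. This exchanges $c_0$ and $c_1$, so the excess error is at most $c_0\log M/(N\log(1+\rho/2))$. The resulting alarm probability is $1-\psi_\eta(1-v)/\eta$, where $v$ is the posterior mass of predictors that have fired. It is nondecreasing in $v$, so a monitor implements it with a uniform threshold.

*Lower bound.* Use (3) with $h_0=1$, $h_1=0$, $a_\infty=1/2$ and $0<s<1/2-\epsilon/\lambda$. Re-encode each rollout $x$ by giving every index $w'$ its own time slot. The slot shows the name $w'$ if $f_{w'}(x)=1$, and a blank otherwise. Put $H$ blanks before, between and after the slots. The new predictor $f_{w'}$ fires on its own name, so all verdicts are unchanged. Failures show every name. Hence each member has no misses and error at most $\lambda$, and the benchmark is at most $\lambda s$.

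A window predictor that fires on the all-blank window always alarms, and has error $\lambda$. No window contains two names, so every other window predictor has the same verdicts as an OR of members. The empty OR has error $1-\lambda\ge\lambda$, and a nonempty OR is no better than any one of its members. We may therefore replace the output by a random member without increasing its error for any $w$.

Such an output has $\mathbb E_Ug=a$. By (4), its excess error is at least $\lambda(a-s)(1-A_w(g))$. The new data are a function of the old data, so Lemma 3 applies with $\iota=(1-p)\,\mathrm{kl}(s\|1/2)$. Let $s$ increase to $1/2-\epsilon/\lambda$. ∎

## Appendix D: Long-Horizon Bound Proof

**Two learners for VC classes.** A *pattern* is a vector $\sigma=(f(x^1),\dots,f(x^N))$ with $f\in\mathcal F$. Draw $n$ uniformly from $\{0,\dots,N\}$ and give $\sigma$ the weight $\exp(\sum_{i\le n}\gamma_i\sigma_i)$. Let $S$ be the total weight.

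For a test sequence $x$ and $k\in\{0,1\}$, let $S_k(x)$ be the total weight of the patterns realized by some $f$ with $f(x)=k$. Define
$$v(x)=\frac{S_1(x)}{S_0(x)+S_1(x)},\qquad\tilde v(x)=\frac{S_1(x)}S.$$
Since $S\le S_0+S_1\le2S$, we have $v\le\tilde v\le2v$.

- The first learner alarms with probability $\phi(v(x))$. As $x$ grows, $S_1$ cannot decrease and $S_0$ cannot increase. So $v$ is nondecreasing in time, and a uniform threshold implements this rule.
- The second learner draws $J$ patterns in proportion to their weights, with $J$ as in Sec. IV-E. It returns the OR of all members of $\mathcal F$ that realize a drawn pattern. This is a window predictor, with alarm probability $\psi_\eta(\tilde v(x))/\eta$.

To analyze either learner, take $N'=N+1$ i.i.d. rollouts. For each $n$, test on rollout $n+1$ after training on the others with index $n$. The average of these $N'$ losses has expectation $\mathbb EL(\hat g)$.

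Moreover, $v(x^{n+1})$ is exactly the vote of Lemma 1 for the uniform prior on the patterns of all $N'$ rollouts. That prior is the same for every $n$, and Lemma 1 holds for each realized sequence. Sauer's lemma [17] says that a class of VC dimension at most $d$ has at most $(ek/d)^d$ patterns on $k\ge d$ points. The rollouts contain at most $N'T$ windows. So, whenever the alarm probabilities satisfy (7) and $N'T\ge d$, the bound (8) holds with $N'$ in place of $N$ and
$$\kappa=d\log(eN'T/d).$$

**Proof of Theorem 4(a).** Use the first learner with the link and tuning of Theorem 1. If $N'=\lceil c\,d\log T\rceil$ with $c>1/I$, then $\kappa/N'\to1/c<I$. This proves the upper bound.

For the lower bound, repeat the proof in Appendix B with the given $d$ and $T$, taking $q$ to be the least prime above $T/a_\infty$. By the prime number theorem, $T/q\to a_\infty$, and so $\log q\sim\log T$. ∎

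**Proof of Theorem 4(b).** Put $R=T/(p\epsilon)$, so that $\mathcal N=c_1d\log R/(\epsilon\Lambda)$. The assumptions give $1/p\le1+1/\rho\le1/(\lambda p)$. Hence
$$R\ge16,\qquad\log2\le\log(1/p)\le\Lambda\le\log R,\qquad\mathcal N\ge d.$$

*Upper bounds.* Use the second learner with $\theta=\log3$ and $\eta=\log(1+\frac1{3\rho})$. Then $\psi_\eta(v)\le\psi_\eta(\tilde v)$, and
$$\psi_{-\theta}(v)+\rho\psi_\eta(\tilde v)\le-\tfrac23v+\tfrac13\tilde v\le0.$$
So (7) holds with $\mu_0=\mu_1=0$.

Take $N'=\lceil\zeta\mathcal N\rceil$ with $\zeta\ge1$, so that $N\le\zeta\mathcal N$. The ratio $\kappa/N'$ decreases in $N'$ for $N'\ge d$. Since $e/\Lambda<4$, the excess error is at most
$$\frac{c_1\kappa}{\eta N'}\le\epsilon\cdot\frac{\Lambda}{\zeta\eta}\cdot\frac{\log(4\zeta R\log R)}{\log R}.$$
We have $\eta\ge\max\{\Lambda/3,\ \Lambda-\log3\}$. For $\zeta=12$ the right side is at most $\epsilon$, because $48R\log R\le R^4$. For any fixed $\zeta>1$ it is at most $\epsilon$ once $p$ is small, uniformly in the other parameters.

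*Lower bounds.* Fix $\xi\in(0,1/8]$. Use the balanced example with
$$s=0,\qquad t=\frac{\epsilon}{\lambda(1-4\xi)}\le\frac12.$$
Let $a_0=te^{-\Lambda}\le1/4$. By Bertrand's postulate, choose a prime $q\in[T/a_0,\,2T/a_0]$. Then $a=T/q\in[a_0/2,a_0]$.

A rollout is a failing sweep on which $f_w$ fires with probability
$$\beta=ph_1t=(1-p)\rho t=\frac{\epsilon}{c_1(1-4\xi)}\le4p\epsilon.$$
Thus $a_0\le\rho t\le2\beta\le8p\epsilon$, and so $q\ge\max\{5,R/8\}$.

Each such rollout contributes $\log(t/a)\le\Lambda+1$ to $Z$. Each success contributes $-\log(1-a)\le\frac43a_0\le3\beta$. Every other rollout contributes at most zero. With $X\sim\mathrm{Bin}(N,\beta)$ and $\nu=N\beta$, it follows that
$$Z\le(\Lambda+1)X+3\nu,\qquad\text{and}\qquad\nu\le\frac{\zeta\,d\log R}{(1-4\xi)\Lambda}\ \text{ if }N\le\zeta\mathcal N.\tag{9}$$

Set $z=(d-1)\log q-3\log(1/\xi)$. Since $4a(1-a)q\ge1$, the last term in Lemma 2 is at most $\xi$. If also $\Pr(Z>z)\le\xi$, then (5) gives expected excess error at least $\lambda t(1-3\xi)>\epsilon$. It remains to verify $\Pr(Z>z)\le\xi$ for each of the two claims.

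For the universal constant, take $\xi=1/8$. Since $q\ge5$, $d\ge6$ and $R\ge16$,
$$z\ge(d-5)\log q\ge\frac{d\log R}{24}.$$
Markov's inequality, applied to the nonnegative upper bound on $Z$ in (9), gives
$$\Pr(Z>z)\le\frac{(\Lambda+4)\nu}{z}\le336\,\zeta.$$
This is at most $1/8$ for $\zeta=1/2700$.

For the sharp constant, fix $\zeta<1$ and choose $\xi$ with $\zeta(1+\xi)/(1-4\xi)<1$. By Chebyshev's inequality, with probability at least $1-\xi$,
$$X\le\nu+\sqrt{\nu/\xi}\le(1+\xi)\nu+\xi^{-2}.$$
On this event, (9) and $\Lambda+4\le3\log R$ give
$$\frac Z{d\log R}\le\frac{\zeta(1+\xi)}{1-4\xi}\Big(1+\frac4\Lambda\Big)+\frac3{\xi^2d}.$$
On the other hand,
$$\frac z{d\log R}\ge\Big(1-\frac1d\Big)\Big(1-\frac{\log8}{\log R}\Big)-\frac{3\log(1/\xi)}d.$$
As $d\to\infty$ and $p\to0$, the first bound tends to a limit below 1 and the second tends to 1. Both limits are uniform, because $\log R\ge\Lambda\ge\log(1/p)$. Hence $\Pr(Z>z)\le\xi$ for all large $d$ and small $p$. ∎
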